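\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title{Impressed by a Forecaster's Track Record?\\
A Selection Bias That Survives the Law of Large Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine all of the spurious relations that can arise when the outcomes of a random sequence are ranked by scores computed from earlier outcomes. Each of these relations can be reproduced exactly, in distribution and at every sequence length, and any other relation appears with exponentially small probability. A score can carry one bit of spurious information per trial, and no more. For a single score, a relation can be faked if and only if an associated path is tree-like. In particular, when outcomes are binary an uninformed forecaster can match the distribution of the ROC curve of any informed one. We find the exact rate at which the precision of the scores must grow, and identify the statistics that are immune to this \emph{ranking bias}.
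\end{abstract}

\section{Introduction}

Nora the forecaster offers to rate each flip of a fair coin, before it is made, by how likely she thinks it is to land heads. She knows only how the coin has landed so far. Her first score is $1/2$. After flip $t$ she lowers her score by $2^{-(t+1)}$ if the flip was a head, and raises it by the same amount if it was a tail. When the flips are over an auditor sorts them by score, and finds that every head was rated above every tail.

Table~\ref{tab:nora} shows the case of three flips, but the same thing happens with three million. Each revision is larger than all of the later ones combined, so a head is followed only by lower scores, and a tail only by higher ones. This trick is known (Byrne 2016; Ben-Eliezer and Yogev 2020). An auditor who has heard of it might hope to protect himself by distrusting perfect records, and by looking instead for the noisy and gradual relation between scores and outcomes that real skill produces. We prove that no such protection exists. For any informed forecaster of i.i.d.\ binary outcomes, and any number of trials, there is an uninformed forecaster whose sorted outcomes have \emph{exactly} the same distribution.

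\begin{table}[t]\centering
\caption{Nora's scores for three flips of a fair coin. Each score is announced before the flip to which it refers. In the last column no head lies to the left of a tail.}\label{tab:nora}
\begin{tabular}{ccc}
\toprule
Flips & Scores & Flips sorted by increasing score\\
\midrule
TTT & $1/2,\ 3/4,\ 7/8$ & TTT\\
TTH & $1/2,\ 3/4,\ 7/8$ & TTH\\
THT & $1/2,\ 3/4,\ 5/8$ & TTH\\
THH & $1/2,\ 3/4,\ 5/8$ & THH\\
HTT & $1/2,\ 1/4,\ 3/8$ & TTH\\
HTH & $1/2,\ 1/4,\ 3/8$ & THH\\
HHT & $1/2,\ 1/4,\ 1/8$ & THH\\
HHH & $1/2,\ 1/4,\ 1/8$ & HHH\\
\bottomrule
\end{tabular}
\end{table}

Our starting point is Miller and Sanjurjo (2018; henceforth MS). They showed that selecting the trials that follow a streak biases the proportion of successes, and that this bias had concealed evidence of the hot hand in the data of Gilovich, Vallone, and Tversky (1985). They also remarked that a predictor could exploit it. Their procedure sorts the trials into two classes, and its bias disappears as the sequence grows. It raises a general question: \emph{how much apparent predictability can conditioning on the past create in a sequence that has none?} We answer this question for every analysis that is based on the ranks of the scores, with any number of scores and any distribution of outcomes.

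In Section~\ref{sec:bias} we show that the possible relations between scores and outcomes fall into two classes, with nothing in between. Those that we call \emph{nested} can be faked exactly. All others can be certified as genuine, with an exponentially small chance of being fooled. With $d$ scores the spurious relation can carry $d$ bits of information per trial, and no more. With one score and a continuous outcome, the largest Spearman correlation that can be faked is $3/4$, and the largest Kendall correlation is $1/2$. Yet strength is not what separates the two classes, as a Gaussian relation cannot be faked however small its nonzero correlation. What separates them, for one score, is whether a path of cumulative sums retraces itself like a walk around a tree. Here we use the theorem of Hambly and Lyons (2010) on the signature of a path. We also give a formula for the number of digits per trial that the scores must have. For a monotone relation with a binary outcome, it equals the mutual information that is being faked.

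In Section~\ref{sec:app} we turn to the question of whether observers can tell when a player is hot. We identify all of the rank statistics that are free of the bias. When the outcome distribution is unknown there are none, apart from those that ignore the scores. The remedy is to use the order in which the trials occurred.

The closest earlier results concern the extreme case with which we began. Byrne (2016, Example 5) observed that a sequential forecaster can attain an area under the ROC curve (AUC) of one. Ben-Eliezer and Yogev (2020) used the same bisection to attack random sampling, and showed that such attacks need a very large set of scores. The construction goes back to the unlearnability of thresholds in the model of Littlestone (1988), and underlies the failure of the uniform martingale law of large numbers for thresholds (Rakhlin, Sridharan, and Tewari 2015). These results show that the law of large numbers can fail. To our knowledge, the description of what takes its place is new.\footnote{Nie, Tian, Taylor, and Zou (2018) and Shin, Ramdas, and Rinaldo (2019) sign the bias of adaptively selected means. Ritzwoller and Romano (2022) develop inference for streak statistics, for which the selection rule is known. In the literature on testing experts (Foster and Vohra 1998; Sandroni 2003) an ignorant forecaster passes because the test must accept the truth for every possible process, whereas here the process is i.i.d.\ and may be known to the auditor. Ni, Medda, and Okhrati (2026) study a different source of spurious rank association, the reuse of reference observations.}

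\section{The Ranking Bias}\label{sec:bias}

Let $X_1,\dots,X_n$ be i.i.d.\ outcomes with law $\mu$ on $[0,1]$. Finite-valued and real-valued outcomes are covered by relabeling. A \emph{rule} issues $d$ real scores $S_t=(S_t^1,\dots,S_t^d)$ before trial $t$, as a measurable function of $X_1,\dots,X_{t-1}$ and of a random seed that is independent of the outcomes. The rule may depend on $n$ and $\mu$. We assume that there are no ties within a coordinate.\footnote{Only the position of each new score among the earlier ones will matter. Any choice of positions can be implemented in $(0,1)$ by putting the new score midway between its neighbors. Thus a rule whose ties are broken at random, or by date, is equivalent to a rule without ties.} The ranks and the \emph{record} are
\[
R_t^j:=\frac1n\,\#\{u\le n:S_u^j\le S_t^j\},\qquad
\hat\Pi_n:=\frac1n\sum_{t=1}^n\delta_{(R_t,X_t)} .
\]
For $d=1$ the record is just the list of outcomes sorted by score. A \emph{rank statistic}, or \emph{rank test}, is a function of the record and, possibly, of independent randomization. Examples are the ROC curve, rank correlations, mean outcomes by score decile, isotonic regression, and regression trees grown on the ranks, together with their cross-validation on randomly chosen folds.

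A \emph{relation} $\Pi$ is the law of a pair $(S,X)\in[0,1]^d\times[0,1]$ in which each $S^j$ is uniform and $X\sim\mu$. A \emph{genuine forecaster of type $\Pi$} is one whose pairs $(S_t,X_t)$ are i.i.d.\ with law $\Pi$. Her record converges weakly to $\Pi$ almost surely, by the Glivenko--Cantelli theorem. We write $\dist$ for the Prokhorov distance, and take logarithms to base two.

\begin{definition}\label{def:nested}
A relation $\Pi$ is \emph{nested} if $(S,X)\sim\Pi$ can be coupled with $Z=(U,A,B)$, where $U$ is uniform on $[0,1]$ and $0\le A^j\le B^j\le1$ for $j=1,\dots,d$, in such a way that:
\begin{itemize}
\item[(a)] $Z$ is independent of $X$;
\item[(b)] $S^j\in\{A^j,B^j\}$ for every $j$;
\item[(c)] $\prob(U<U',\ A'^j<S^j<B'^j)=0$ for every $j$, where $(U',A',B')$ is a copy of $Z$ that is independent of $(Z,S,X)$.
\end{itemize}
We call such a coupling a \emph{representation} of $\Pi$, and write $\N$ for the set of nested relations.
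\end{definition}

One can think of $U$ as the date of a trial. Before seeing the outcome, the forecaster commits to two possible ranks, $A^j$ and $B^j$, with no earlier trial between them. After seeing it she may choose either one, by placing later trials on one side or the other. For example, let $Y\in\{0,1\}^d$ have any joint distribution with $X$, let $U$ be independent of both, and set
\begin{equation}\label{eq:example}
A^j=U\,\prob(Y^j=0),\qquad B^j=1-U\,\prob(Y^j=1),\qquad S^j=A^j+Y^j(B^j-A^j).
\end{equation}
This is Nora's rule with $Y^j$ in the role of heads. In general the intervals may branch as well as shrink.

\begin{theorem}\label{thm:main}
Fix $d\ge1$ and $\mu$.
\begin{itemize}
\item[(i)] If $\Pi$ is nested, then for every $n$ there is a rule whose record has exactly the same distribution as the record of a genuine forecaster of type $\Pi$.
\item[(ii)] The set $\N$ is compact. For every $\varepsilon>0$ there are $c,C>0$ such that, for every $n$ and every rule,
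\[
\prob\big(\dist(\hat\Pi_n,\N)>\varepsilon\big)\le Ce^{-cn}.
\]
\end{itemize}
\end{theorem}

\noindent\textbf{Outline of Proof}: The full proof is in Appendix~\ref{app:main}. For (i), the forecaster draws $n$ copies of $Z$ in advance and uses them in increasing order of $U$. After each outcome she privately draws the score that a genuine forecaster would have given. By (c), the position of this virtual score among the earlier ones does not depend on the draw, so she can announce the position beforehand. For (ii), we cut time into many blocks, and assign to each trial the interval between its nearest neighbors from earlier blocks. These intervals have only polynomially many descriptions, each of which can be checked before the outcome is seen, so they are nearly independent of the outcomes. Only a few blocks can put a trial far from both ends of its interval. In the limit we obtain a representation.

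\begin{corollary}\label{cor:dichotomy}
If $\Pi$ is nested then, for every $n$, a rank test that has level $\alpha$ under every rule has power at most $\alpha$ against a genuine forecaster of type $\Pi$. If $\Pi$ is not nested, there are rank tests whose size over all rules is exponentially small in $n$, and whose power against that forecaster tends to one.
\end{corollary}

The first statement is immediate from (i). For the second, reject when $\dist(\hat\Pi_n,\N)$ exceeds half of $\dist(\Pi,\N)$.

\subsection{Which relations are nested?}

For a single score there is a criterion that does not require finding a representation.

\begin{theorem}\label{thm:tree}
Let $d=1$, and let $(S_1,X_1),(S_2,X_2),\dots$ be independent draws from $\Pi$. Then $\Pi$ is nested if and only if
\begin{equation}\label{eq:signature}
E\big[f_1(X_1)\cdots f_m(X_m)\,\one\{S_1<\dots<S_m\}\big]=0
\end{equation}
for every $m\ge1$ and all $\mu$-integrable $f_1,\dots,f_m$ with mean zero. If the outcome is binary, every relation is nested.
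\end{theorem}

\noindent\textbf{Outline of Proof}: Among $m$ draws, the one with the latest date has an outcome that is independent of the order of the scores, which gives (\ref{eq:signature}). For the converse, suppose that $X$ takes finitely many values $x$, and consider the path $H$ with coordinates
\begin{equation}\label{eq:path}
H_x(s):=\prob(S\le s,\ X=x)-s\,\mu(\{x\}),\qquad 0\le s\le1 .
\end{equation}
The expectations in (\ref{eq:signature}) are the iterated integrals of $H$, known collectively as its signature. By Hambly and Lyons (2010), they all vanish exactly when $H$ is \emph{tree-like}, which means that it can be traced by walking around a tree, going out along each branch and back again. We take $A$ and $B$ to be the two times at which the walk passes a given point of the tree. For a binary outcome $H$ is a loop on a line, and such a loop is always tree-like. See Appendix~\ref{app:tree}.

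\medskip
Theorems~\ref{thm:main} and~\ref{thm:tree} together give the claim about binary outcomes made in the Introduction. By contrast, suppose that the score and the outcome are increasing transformations of standard normal variables with correlation $\rho$. On the normal scale, take $f_1(x)=x$ and $f_2(x)=x^2-1$. With $\phi$ the normal density, the left side of (\ref{eq:signature}) is
\[
-\rho^3\int(z^2-1)\phi(z)^2\,dz=\frac{\rho^3}{4\sqrt\pi}.
\]
Thus no Gaussian relation with $\rho\neq0$ is nested.

\subsection{Quantifying the bias}

By Theorem~\ref{thm:main}, the largest expected value that rules can give to a continuous function of the record converges to the maximum of that function over $\N$. The next result computes several such extremes. Here $I$ denotes mutual information.

\begin{corollary}\label{cor:bits}
Every nested relation satisfies $I(S;X)\le d$. If $\mu$ is uniform, then
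\[
\frac{\operatorname{Var}(E[X\mid S])}{\operatorname{Var}(X)}\le1-4^{-d}.
\]
If in addition $d=1$, then Kendall's correlation is at most $1/2$ and Spearman's correlation is at most $3/4$, in absolute value. For uniform $\mu$, all of these bounds are attained by (\ref{eq:example}) with $Y$ the first $d$ binary digits of $X$.
\end{corollary}

For example, three scores computed from the past can appear to explain $63/64$ of the variance of pure noise, however long the sequence. The rule that does so is deterministic, and does not need to know $n$.

Nora's scores acquire one more binary digit with each flip. Weaker relations need fewer digits, and we now determine how many. Let $d=1$. Say that $\Pi$ is \emph{attainable at rate $\beta$} if there are rules, one for each $n$, whose scores lie in nonrandom sets of at most $2^{\beta n+o(n)}$ numbers, and whose records converge to $\Pi$ in probability. For nested $\Pi$ define
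\begin{equation}\label{eq:price}
\beta(\Pi):=\inf\ \sup_{0\le\theta\le1}\ I\big(X;\one\{S>\theta\}\ \big|\ Z\big),
\end{equation}
where the infimum is over the representations of $\Pi$.

\begin{theorem}\label{thm:price}
Let $d=1$. A nested relation $\Pi$ is attainable at rate $\beta$ if and only if $\beta\ge\beta(\Pi)$. We have $\beta(\Pi)=0$ only if $S$ and $X$ are independent. If $X$ is binary, and for some $\theta_0\in(0,1)$ the probability $\prob(X=1\mid S=s)$ is strictly below $\prob(X=1)$ for $s<\theta_0$ and strictly above it for $s>\theta_0$, then
\[
\beta(\Pi)=I(S;X).
\]
\end{theorem}

\noindent\textbf{Outline of Proof}: Whether a score exceeds a fixed threshold is known before the outcome. A union bound over thresholds then shows that no threshold can collect more than $\beta n+o(n)$ bits. Conversely, the forecaster can pay for each branch of the representation separately. She does so by running the feedback code of Horstein (1963) on short groups of trials, as though the outcomes were noisy answers about the location of a threshold.\footnote{See Shayevitz and Feder (2011) for this code in general form, and Weissman and Merhav (2003) for an earlier link between the size of a class of predictors and rate-distortion theory. The conclusion that only independence is attainable at rate zero is already implied by the union bounds in Ben-Eliezer and Yogev (2020) and Rakhlin, Sridharan, and Tewari (2015).} See Appendix~\ref{app:price}.

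\medskip
To illustrate, consider a 50 percent shooter who appears to shoot 13 percentage points better on the top half of a forecaster's scores than on the bottom half. This gap equals the bias-corrected hot hand effect reported by MS. The relation carries $0.012$ bits per shot, so in long sequences it costs about one binary digit for every 82 shots.

\section{Application to Beliefs in the Hot Hand}\label{sec:app}

Once the hot hand is known to exist, the natural next question is whether anyone can recognize it. Gilovich, Vallone, and Tversky (1985) had players bet on upcoming shots, and Avugos, Bar-Eli, Ritov, and Sher (2013) had them rate their confidence on a scale from 0 to 100. In such tasks the forecasts respond to earlier shots, by a rule that the researcher does not know. The permutation test of MS recomputes the selection on each rearranged sequence, so it is not available here. Shuffling the outcomes against fixed ratings is not a substitute, because with the AUC or a rank correlation as its statistic this is a rank test, and Theorem~\ref{thm:main} applies to it.

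\subsection{The bias in a rating task}

The bias can be large even on a coarse scale. Suppose that a consistent 50 percent shooter takes 100 shots. A rater begins with a rating of 32 and revises it after shots 11, 22, 33, 44, and 55, by 16, 8, 4, 2, and 1 points, respectively. She revises downward if most of the last eleven shots were hits, and upward otherwise.

Consider the pairs made of one hit and one miss by the same shooter, counting a tied pair as half correct. When such pairs are pooled over many shooters, the rater is found to have ranked 59 percent of them correctly.\footnote{Let $u$ be a shot in one of the five blocks of eleven, and $t$ a shot after that block. The pair adds $\sgn(S_u-S_t)(X_u-X_t)$ to the number of correct pairs less the number of incorrect ones. Averaging over $X_t$ and summing over the block gives $|\sum_u(X_u-1/2)|$, which has mean $693/512$. The expected total is $(89+78+67+56+45)\times693/512\approx453.4$. The expected number of hit-miss pairs is $2475$, and $1/2+453.4/4950\approx0.592$.} Adding shooters does not reduce this figure. We do not claim that the subjects in these experiments behaved in this way. The example shows that the record alone cannot be assumed to measure their skill.

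\subsection{Can the bias be corrected?}

Call a statistic \emph{immune} if its expectation is the same under every rule. For $d=1$, write $W_1,\dots,W_n$ for the outcomes sorted by score. An \emph{ordered sum} is a statistic of the form
\[
\sum_{i_1<\dots<i_m}f_1(W_{i_1})\cdots f_m(W_{i_m}),
\]
where $1\le m\le n$ and each $f_l$ has mean zero under $\mu$. Ordered sums are the sample counterparts of (\ref{eq:signature}).

\begin{theorem}\label{thm:immune}
Let the outcomes take values in a finite set, on which $\mu$ has full support.
\begin{itemize}
\item[(i)] A function of $(W_1,\dots,W_n)$ is immune under $\mu$ if and only if it is a constant plus a linear combination of ordered sums. For binary outcomes, such a function depends only on the total number of hits.
\item[(ii)] Let the scores take values in any set, with ties allowed, and let $T$ be a function of the pairs $(S_1,X_1),\dots,(S_n,X_n)$ that does not depend on their order. If $T$ is immune under every $\mu$ with full support, then $T$ does not depend on the scores.
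\end{itemize}
\end{theorem}

Part (ii) covers statistics that use the numerical values of the scores. It also covers the setting of MS, in which the score only indicates whether a trial is selected. Thus no function of the two-by-two table of selections and outcomes is free of selection bias for all rules and all hit rates, unless it ignores the selections. A correction must use either the rule or the order of the trials.

\subsection{A test that is valid under every rule}

The order of the trials is enough. Let $d=1$, and let $r_t:=\#\{u\le t:S_u\le S_t\}/t$ be the rank of a score at the time it is issued. We compare each outcome with the outcomes that come after it, as in the forward demeaning of Arellano and Bover (1995). For measurable $f:[0,1]\to[0,1]$ and continuous $g:[0,1]\to[-1,1]$, let
\[
T_n:=\sum_{t=1}^{n-1}g(r_t)\Big(f(X_t)-\frac1{n-t}\sum_{u>t}f(X_u)\Big).
\]

\begin{proposition}\label{prop:test}
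Under every rule and every $\mu$, $E[T_n]=0$ and $\prob(T_n\ge\lambda)\le\exp(-2\lambda^2/(5n))$ for all $\lambda>0$. For a genuine forecaster of type $\Pi$, $T_n/n$ converges in probability to $\operatorname{Cov}(g(S),f(X))$.
\end{proposition}

Any relation other than independence has a positive covariance for some $f$ and $g$, so every form of genuine skill can be detected in this way. The ranking bias comes from allowing later scores to determine the rank of an earlier one.

\section{Conclusion}

Ranking trials by scores computed from the past can create a relation between scores and outcomes that does not fade as the sequence grows. We have characterized these relations, shown that each can be made statistically identical to the product of real skill, and found the precision that this requires. For binary outcomes and one score they include every relation. An analysis of whether people can predict hits and misses should therefore keep the order in which the predictions were made.

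\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Arellano, M., and O. Bover (1995): ``Another Look at the Instrumental Variable Estimation of Error-Components Models,'' \emph{Journal of Econometrics}, 68, 29--51.

Avugos, S., M. Bar-Eli, I. Ritov, and E. Sher (2013): ``The Elusive Reality of Efficacy-Performance Cycles in Basketball Shooting,'' \emph{International Journal of Sport and Exercise Psychology}, 11, 184--202.

Ben-Eliezer, O., and E. Yogev (2020): ``The Adversarial Robustness of Sampling,'' \emph{Proceedings of PODS}; arXiv:1906.11327.

Byrne, S. (2016): ``A Note on the Use of Empirical AUC for Evaluating Probabilistic Forecasts,'' \emph{Electronic Journal of Statistics}, 10, 380--393. Numbering follows arXiv:1508.05503.

Foster, D. P., and R. V. Vohra (1998): ``Asymptotic Calibration,'' \emph{Biometrika}, 85, 379--390.

Gilovich, T., R. Vallone, and A. Tversky (1985): ``The Hot Hand in Basketball: On the Misperception of Random Sequences,'' \emph{Cognitive Psychology}, 17, 295--314.

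Hambly, B., and T. Lyons (2010): ``Uniqueness for the Signature of a Path of Bounded Variation and the Reduced Path Group,'' \emph{Annals of Mathematics}, 171, 109--167. Numbering follows arXiv:math/0507536.

Horstein, M. (1963): ``Sequential Transmission Using Noiseless Feedback,'' \emph{IEEE Transactions on Information Theory}, 9, 136--143.

Littlestone, N. (1988): ``Learning Quickly When Irrelevant Attributes Abound,'' \emph{Machine Learning}, 2, 285--318.

Miller, J. B., and A. Sanjurjo (2018): ``Surprised by the Hot Hand Fallacy? A Truth in the Law of Small Numbers,'' \emph{Econometrica}, 86, 2019--2047.

Ni, P., F. Medda, and R. Okhrati (2026): ``When a High Score Is an Illusion: Certifying Genuine versus Repackaged Forecasting Skill,'' arXiv:2609.19223.

Nie, X., X. Tian, J. Taylor, and J. Zou (2018): ``Why Adaptively Collected Data Have Negative Bias and How to Correct for It,'' \emph{Proceedings of AISTATS}.

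Rakhlin, A., K. Sridharan, and A. Tewari (2015): ``Sequential Complexities and Uniform Martingale Laws of Large Numbers,'' \emph{Probability Theory and Related Fields}, 161, 111--153.

Ritzwoller, D. M., and J. P. Romano (2022): ``Uncertainty in the Hot Hand Fallacy: Detecting Streaky Alternatives to Random Bernoulli Sequences,'' \emph{Review of Economic Studies}, 89, 976--1007.

Sandroni, A. (2003): ``The Reproducible Properties of Correct Forecasts,'' \emph{International Journal of Game Theory}, 32, 151--159.

Shayevitz, O., and M. Feder (2011): ``Optimal Feedback Communication via Posterior Matching,'' \emph{IEEE Transactions on Information Theory}, 57, 1186--1222.

Shin, J., A. Ramdas, and A. Rinaldo (2019): ``Are Sample Means in Multi-Armed Bandits Positively or Negatively Biased?'' \emph{Advances in Neural Information Processing Systems}, 32.

Weissman, T., and N. Merhav (2003): ``On Competitive Prediction and Its Relation to Rate-Distortion Theory,'' \emph{IEEE Transactions on Information Theory}, 49, 3185--3194.
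\par}

\appendix
\section{Appendix: Section~\ref{sec:bias} Proofs}

Throughout, primes denote an independent copy. Because $S^j$ is uniform and independent of $Z'$, it almost surely differs from $A'^j$ and $B'^j$. Condition (c) therefore implies that, almost surely,
\begin{equation}\label{eq:outside}
U<U'\quad\Longrightarrow\quad S^j\notin[A'^j,B'^j].
\end{equation}

\begin{lemma}\label{lem:closed}
A weak limit of nested relations, whose outcome laws may vary, is nested.
\end{lemma}
\noindent\textbf{Proof:} The representations are laws on a compact cube, so a subsequence converges weakly. Uniform marginals and independence are preserved in the limit. Condition (b) and the inequalities $A^j\le B^j$ say that a closed set has probability one. Condition (c) says that an open set has probability zero under the product of the law with itself. Both properties are preserved, by the portmanteau theorem. $\blacksquare$

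\medskip
The relation in which $S$ is independent of $X$ is nested, with $A=B=S$. Thus $\N$ is nonempty and compact.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Part (i).}
Fix a representation. Using the seed, draw independent copies $Z_1,\dots,Z_n$ of $Z$, and let $\pi$ be the permutation with $U_{\pi(1)}<\dots<U_{\pi(n)}$. After observing $X_t$, draw a virtual score $V_t$ from the conditional law of $S$ given $Z=Z_{\pi(t)}$ and $X=X_t$.

The outcomes are i.i.d.\ and independent of the $Z_i$, and $\pi$ is a function of the $Z_i$. By (a), it follows that the triples
\[
(Z_i,\ V_{\pi^{-1}(i)},\ X_{\pi^{-1}(i)}),\qquad i=1,\dots,n,
\]
are independent copies of $(Z,S,X)$. A record does not depend on how the trials are labeled. Hence the record formed from the pairs $(V_t,X_t)$ has the distribution of a genuine record.

It remains to announce scores that are ordered like the $V_t$. By (b) and (\ref{eq:outside}), almost surely, for all $u<t$ and all $j$,
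\[
V_u^j<V_t^j\quad\Longleftrightarrow\quad V_u^j<A^j_{\pi(t)} .
\]
The right side is known before $X_t$ is observed. The rule places $S_t^j$ above exactly those earlier scores $S_u^j$ for which it holds. By induction on $t$, the actual and virtual scores have the same order in each coordinate. $\blacksquare$

\paragraph{Part (ii).}
Fix an integer $K$ and let $n\ge K$. Divide the trials into the blocks $\{t:(k-1)n/K<t\le kn/K\}$, $k=1,\dots,K$, each of which has at most $2n/K$ members. Call $u$ \emph{old for $t$} if $u$ lies in an earlier block than $t$. Let $A_t^j$ be the largest rank $R_u^j<R_t^j$ of a trial that is old for $t$, or $0$ if there is none. Let $B_t^j$ be the smallest such rank above $R_t^j$, or $1$ if there is none. Put $Z_t:=(t/n,A_t,B_t)$, and let $Q_{n,K}$ be the empirical law of $(Z_t,R_t,X_t)$. Its last two components have law $\hat\Pi_n$.

A \emph{box} is a set of trials of the form
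\[
D=\{t:\ t_0<t\le t_1,\ \ S^j_{v_j}<S^j_t<S^j_{w_j}\ \text{ for all }j\},
\]
where $v_j,w_j\in\{0,\dots,t_0\}$, and the index $0$ means that the corresponding inequality is omitted. There are at most $(n+1)^{2d+2}$ choices of indices. For each fixed choice, the event $\{t\in D\}$ is determined before $X_t$. Let $m_r:=\int x^r\,d\mu$, and let $\mathcal E_{n,K}$ be the event that
\[
\Big|\sum_{t\in D}(X_t^r-m_r)\Big|\le\frac n{K^2}\quad\text{for every box $D$ and every $r=1,\dots,K$.}
\]
By the Azuma--Hoeffding inequality and a union bound, under every rule
\begin{equation}\label{eq:azuma}
\prob(\mathcal E_{n,K}^c)\le2K(n+1)^{2d+2}\exp\big(-n/(2K^4)\big).
\end{equation}

\begin{lemma}\label{lem:limit}
Along a sequence $K\to\infty$, choose $n\ge K$ and a realization of scores and outcomes in $\mathcal E_{n,K}$. If $Q_{n,K}$ converges weakly to $Q$, then $Q$ is a representation of a relation with outcome law $\mu$.
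\end{lemma}
\noindent\textbf{Proof:} Since $n\to\infty$, the variables $U$ and $S^j$ are uniform under $Q$. Also $A^j\le S^j\le B^j$.

\emph{Condition (a).} Fix $u\in\mathbb R$, $a,b\in\mathbb R^d$, and a block. For $t$ in this block, the condition $A_t^j\ge a^j$ is vacuous if $a^j\le0$. Otherwise it says that $S_t^j>S_v^j$, where $v$ is the old trial with the lowest rank among those with rank at least $a^j$; if there is no such trial, the condition fails. The condition $B_t^j\le b^j$ is described symmetrically. Thus the trials of the block with $t/n\le u$, $A_t\ge a$, and $B_t\le b$ form a box, or the empty set. Summing over the $K$ blocks gives
\[
\Big|\int\one\{U\le u,\ A\ge a,\ B\le b\}\,(X^r-m_r)\,dQ_{n,K}\Big|\le\frac1K\qquad(r\le K).
\]
The same integral under $Q$ is therefore zero whenever the coordinates of $(u,a,b)$ avoid the countably many atoms of the marginals of $Q$. These orthants determine a finite signed measure, so $E_Q[X^r\mid Z]=m_r$ for all $r$. Moments determine a law on $[0,1]$. Hence $X$ has law $\mu$ and is independent of $Z$.

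\emph{Condition (b).} Fix $j$ and $\eta>0$. Call $t$ \emph{isolated} if $\min\{R_t^j-A_t^j,\ B_t^j-R_t^j\}>\eta$. The rank of an isolated trial is more than $\eta$ away from the rank of every trial in an earlier block. Choosing one isolated trial from each block that has one gives points of $[0,1]$ that are pairwise more than $\eta$ apart. So at most $1+1/\eta$ blocks contain an isolated trial, and
\[
Q_{n,K}\big(\min\{S^j-A^j,\ B^j-S^j\}>\eta\big)\le\frac{2(1+1/\eta)}K .
\]
The event is open, so it has probability zero under $Q$. As $\eta$ is arbitrary, (b) follows.

\emph{Condition (c).} If $t<t'$ and $A^j_{t'}<R^j_t<B^j_{t'}$, then $t$ is not old for $t'$, so the two trials lie in the same block. The open event in (c) therefore has probability at most $2/K$ under $Q_{n,K}\otimes Q_{n,K}$, and probability zero under $Q\otimes Q$. $\blacksquare$

\medskip
Now fix $\varepsilon>0$. We claim that there is a $K$ such that, for every $n\ge K$, every realization in $\mathcal E_{n,K}$ has $\dist(\hat\Pi_n,\N)\le\varepsilon$. Otherwise we could choose a counterexample for each $K$, and pass to a subsequence along which $Q_{n,K}$ converges. By Lemma~\ref{lem:limit} the records would converge to a member of $\N$, a contradiction. For this $K$, the bound (\ref{eq:azuma}) proves (ii) when $n\ge K$, and smaller $n$ are covered by enlarging $C$. $\blacksquare$

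\subsection{Proof of Theorem~\ref{thm:tree}}\label{app:tree}

\paragraph{Necessity.}
Take $m$ independent copies of a representation, and split the expectation in (\ref{eq:signature}) according to the index $i$ for which $U_i$ is largest. On this event, by (\ref{eq:outside}), the indicator in (\ref{eq:signature}) is almost surely unchanged when $S_i$ is replaced by $A_i$. After this replacement $f_i(X_i)$ is independent of all the other factors, and has mean zero. So each term vanishes.

\paragraph{Sufficiency.}
We use the following result of Hambly and Lyons (2010, Definition 1.3 and Theorem 1). \emph{Let $H:[0,1]\to\mathbb R^q$ be a continuous path of bounded variation. All of the iterated integrals $\int_{s_1<\dots<s_m}dH_{x_1}(s_1)\cdots dH_{x_m}(s_m)$, $m\ge1$, vanish if and only if there is a continuous $h:[0,1]\to[0,\infty)$ with $h(0)=h(1)=0$ such that}
\begin{equation}\label{eq:height}
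\|H(t)-H(s)\|\le h(s)+h(t)-2\min_{[s,t]}h\qquad\text{for all }s\le t.
\end{equation}

\begin{lemma}\label{lem:height}
Let $X$ take finitely many values, and suppose that the path (\ref{eq:path}) satisfies (\ref{eq:height}) for such an $h$. Then $\Pi$ has a representation in which $Z$ is a function of $S$ and of a uniform variable $\xi$ that is independent of $(S,X)$.
\end{lemma}
\noindent\textbf{Proof:} The path $H$ is Lipschitz, and $H(0)=H(1)=0$. Let $\mathcal L$ be the countable family of connected components of the sets $\{h>c\}$, for rational $c\ge0$. Each member is an open interval at whose endpoints $h$ equals $c$, so by (\ref{eq:height}) the vector measure $dH$ gives it mass zero. Any two members are disjoint or ordered by inclusion, so $\mathcal L\cup\{\emptyset\}$ is a $\pi$-system. By Dynkin's theorem, $dH$ vanishes on $\mathcal F:=\sigma(\mathcal L)$.

Let $J(s)=[a(s),b(s)]$ be the component of $\{h\ge h(s)\}$ that contains $s$. It equals the intersection of the members of $\mathcal L$ that contain $s$, or $[0,1]$ if there are none. Hence $a$ and $b$ are $\mathcal F$-measurable. Any two of the intervals $J(s)$ are disjoint or ordered by inclusion.

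Call an interval \emph{exceptional} if it equals $J(s)$ for some $s$ in its interior. In that case, choose rationals $r<s<r'$ in $J(s)$. Then $h(s)=\min_{[r,r']}h$, so the pair $(r,r')$ determines $J(s)$. Thus there are countably many exceptional intervals. For each of them, $J$, the set $\{s:J(s)=J\}$ belongs to $\mathcal F$, and $H$ is constant on it by (\ref{eq:height}). The derivative of a Lipschitz function vanishes almost everywhere on a set on which the function is constant. So if $F\in\mathcal F$ is the union of these sets, then $dH$ vanishes on every measurable subset of $F$.

Set $(A,B):=(S,S)$ if $S\in F$, and $(A,B):=(a(S),b(S))$ otherwise. A point $s\notin F$ is not interior to $J(s)$, so (b) holds. For bounded measurable $\varphi$ and any value $x$,
\[
E\big[\varphi(A,B)\big(\one\{X=x\}-\mu(\{x\})\big)\big]
=\int_F\varphi(s,s)\,dH_x(s)+\int_{F^c}\varphi(a(s),b(s))\,dH_x(s)=0,
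\]
because the second integrand, extended by zero, is $\mathcal F$-measurable. So $(A,B)$ is independent of $X$.

Let $U$ be the probability integral transform of $A-B$, randomized at atoms by means of $\xi$. Then $U$ is uniform and (a) holds. Moreover, almost surely $U<U'$ implies $B-A\ge B'-A'$. The intervals $[A,B]$ and $[A',B']$ are disjoint or ordered by inclusion, so an endpoint of the weakly longer one cannot be interior to the other. This gives (c). $\blacksquare$

\medskip
Suppose that (\ref{eq:signature}) holds and that $X$ takes finitely many values. With $f_l=\one\{\cdot=x_l\}-\mu(\{x_l\})$, the left side of (\ref{eq:signature}) is the iterated integral of $dH_{x_1},\dots,dH_{x_m}$. The theorem of Hambly and Lyons and Lemma~\ref{lem:height} show that $\Pi$ is nested. For general $X$, the pair $(S,\lfloor qX\rfloor/q)$ also satisfies (\ref{eq:signature}), so its law is nested for every integer $q$. Let $q\to\infty$ and apply Lemma~\ref{lem:closed}.

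Finally, if $X$ is binary then $H_0=-H_1$, and (\ref{eq:height}) holds in the maximum norm with $h=|H_1|$. Indeed, if $H_1$ has a zero in $[s,t]$ then (\ref{eq:height}) is the triangle inequality. If it has none, then the left side equals $|h(t)-h(s)|$, which is at most the right side. So Lemma~\ref{lem:height} applies to every relation. $\blacksquare$

\subsection{Proof of Corollary~\ref{cor:bits}}

Given $Z$, the vector $S$ takes at most $2^d$ values. By (a),
\[
I(S;X)\le I(S,Z;X)=I(S;X\mid Z)\le d .
\]
Now let $\mu$ be uniform. Given $Z$, the outcome is uniform and $E[X\mid S]$ takes at most $M=2^d$ values. A uniform variable is within distance $r$ of a given set of $M$ points with probability at most $2Mr$. Hence
\[
E\big[(X-E[X\mid S])^2\big]\ge\int_0^{1/(2M)}2r(1-2Mr)\,dr=\frac1{12M^2}=4^{-d}\operatorname{Var}(X).
\]
Let $d=1$. By symmetry, (\ref{eq:outside}), and (a), Kendall's correlation is
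\[
2E\big[\one\{U<U'\}\sgn(A'-S)\sgn(X'-X)\big]=2E\big[\one\{U<U'\}\sgn(A'-S)(1-2X)\big].
\]
Its absolute value is at most $2\,\prob(U<U')\,E|1-2X|=1/2$. By (a), Spearman's correlation is
\[
12\,E\big[\big(S-\tfrac{A+B}2\big)\big(X-\tfrac12\big)\big],
\]
whose absolute value is at most $6\,E[B-A]\,E|X-\frac12|=\frac32E[B-A]$. By (c),
\[
E[B'-A']=\prob(A'<S<B')\le\prob(U\ge U')=\tfrac12 ,
\]
which gives the bound $3/4$.

In example (\ref{eq:example}), $S$ determines $Y$ and is otherwise independent of $X$. When $Y$ consists of the first $d$ digits of $X$, this gives equality in the first two bounds. For $d=1$, two draws in opposite halves are concordant, and two draws in the same half are concordant with probability $1/2$. So Kendall's correlation is $1/2$, and Spearman's is $12\cdot\frac14\cdot\frac14=\frac34$. $\blacksquare$

\subsection{Proof of Theorem~\ref{thm:price}}\label{app:price}

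The \emph{cost} of a representation is the supremum in (\ref{eq:price}). By (a), the conditional information there equals $I(X;Z,\one\{S>\theta\})$. Call a representation \emph{reduced} if, whenever $A<B$, both endpoints have positive probability given $Z$. Any representation can be reduced by collapsing $[A,B]$ to the endpoint that is used, whenever only one is used. This preserves (a)--(c), and it does not raise the cost, because the new $Z$ is a function of the old one. In a reduced representation, (\ref{eq:outside}) implies that almost surely
\begin{equation}\label{eq:reduced}
U<U'\quad\Longrightarrow\quad A,B\notin[A',B'].
\end{equation}

\paragraph{Necessity.}
Suppose that $\Pi$ is attainable at rate $\beta$. Let $\Gamma$ be the set of continuous functions $g(z,y,x)$ on $[0,1]^3\times\{0,1\}\times[0,1]$ such that $\int2^{g(z,y,x)}\,d\mu(x)=1$ for all $(z,y)$. Fix $K$, $g\in\Gamma$, and $\varepsilon>0$, and define $Z_t$ as in Appendix~\ref{app:main}. We claim that, with probability tending to one,
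\begin{equation}\label{eq:budget}
\sup_\theta\ \frac1n\sum_{t=1}^ng\big(Z_t,\one\{R_t>\theta\},X_t\big)\le\beta+2\varepsilon .
\end{equation}

Choose $L$ so that rounding $A_t$ down and $B_t$ up to multiples of $1/L$ changes $g$ by at most $\varepsilon$. As in the proof of Lemma~\ref{lem:limit}, within a block each of the conditions $A_t\ge i/L$ and $B_t\le i/L$ is vacuous, impossible, or a comparison of $S_t$ with one old score. The rounded values are therefore computed from one of at most $(n+2)^{2K(L+1)}$ lists of comparisons. Also, $\one\{R_t>\theta\}=\one\{S_t>v\}$ for all $t$, for some $v$ that is either $-\infty$ or an allowed score.

For a fixed list and a fixed $v$, the first two arguments of $g$ are determined before $X_t$. Hence $\prod_t2^{g}$ has expectation one, and by Markov's inequality $\sum_tg>n(\beta+\varepsilon)$ has probability at most $2^{-n(\beta+\varepsilon)}$. There are $2^{\beta n+o(n)}$ choices of the list and of $v$, so a union bound proves the claim.

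Take a countable subset of $\Gamma$ that is dense in the uniform norm. For each $K$, by (\ref{eq:azuma}) and the claim, we can choose $n\ge K$ and a realization in $\mathcal E_{n,K}$ such that $\dist(\hat\Pi_n,\Pi)\le1/K$, and such that (\ref{eq:budget}) holds with $\varepsilon=1/K$ for the first $K$ members of this subset. By Lemma~\ref{lem:limit}, a subsequence of the laws $Q_{n,K}$ converges to a representation of $\Pi$. Fix $\theta$ and write $Y=\one\{S>\theta\}$. Since $\prob(S=\theta)=0$, the limit satisfies $E[g(Z,Y,X)]\le\beta$ for all $g\in\Gamma$.

For continuous $\psi(z,y,x)$, the function $g=\psi-\log\int2^{\psi}d\mu(x)$ belongs to $\Gamma$. By Jensen's inequality,
\[
E[\psi(Z,Y,X)]-\log E\Big[\int2^{\psi(Z,Y,x)}\,d\mu(x)\Big]\le E[g(Z,Y,X)]\le\beta .
\]
By the Donsker--Varadhan variational formula, the supremum of the left side over $\psi$ is $I(X;Z,Y)$. So this representation has cost at most $\beta$.

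\paragraph{Sufficiency: one group of trials.}
Fix a reduced representation with cost $\beta_0$, and an integer $\ell$. Consider a value $z$ of $Z$ with $A<B$, and write
\[
\kappa(x):=\prob(S=B\mid Z=z,X=x),\qquad \alpha:=\int\kappa\,d\mu\in(0,1),\qquad \iota(z):=I(X;S\mid Z=z).
\]
The following routine scores $\ell$ trials. Begin with the density $p_0=1$ on $[0,1]$. Before trial $t$, choose $s_t$ with $\int_0^{s_t}p_{t-1}=\alpha$. After the trial, obtain $p_t$ by multiplying $p_{t-1}$ by $\kappa(X_t)/\alpha$ to the left of $s_t$, and by $(1-\kappa(X_t))/(1-\alpha)$ to the right. Then $p_t$ is again a density, and for each point of $[0,1]$ its value is a martingale in $t$.

After trial $\ell$, draw $\Theta$ from $p_\ell$. Set $Y_t:=\one\{\Theta<s_t\}$, and let $G$ be the interval between consecutive points of $\{0,s_1,\dots,s_\ell,1\}$ that contains $\Theta$. By the martingale property,
\[
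\prob(Y_t=1\mid X_1,\dots,X_t)=\int_0^{s_t}p_t=\kappa(X_t).
\]
Thus $(X_t,Y_t)$ has the law of $(X,\one\{S=B\})$ given $Z=z$. The factor by which the density at $\Theta$ is multiplied at step $t$ is $\prob(Y_t=y\mid X_t)/\prob(Y_t=y)$, evaluated at $y=Y_t$. Hence $E[\log p_\ell(\Theta)]=\ell\,\iota(z)$.

The density $p_\ell$ is constant on each of the at most $\ell+1$ intervals, so $\log(1/|G|)=\log p_\ell(\Theta)-\log\int_Gp_\ell$. Given the outcomes, the mean of $-\log\int_Gp_\ell$ is the entropy of a distribution on at most $\ell+1$ points. Therefore
\begin{equation}\label{eq:gap}
E\big[\log(1/|G|)\big]\le\ell\,\iota(z)+\log(\ell+1).
\end{equation}

\paragraph{Sufficiency: the rule.}
Let $N=\lfloor n/\ell\rfloor$. Draw independent copies $Z_1,\dots,Z_N$ of $Z$, and use them in increasing order of $U$, each for a group of $\ell$ consecutive trials. The fewer than $\ell$ remaining trials receive the score $0$, and do not affect the limit of the record.

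The endpoints $A_i,B_i$ used so far cut $(0,1)$ into \emph{cells}. To each cell we attach an open interval of real scores, its \emph{workspace}, so that the workspaces are disjoint and are ordered like the cells. Initially there is one cell, with workspace $(0,1)$. By (\ref{eq:reduced}), the interval $[A_i,B_i]$ of the next group lies within a single cell. Divide the workspace of that cell into thirds, and attach the outer thirds to the new cells to the left of $A_i$ and to the right of $B_i$. There are two cases.
\begin{itemize}
\item If $A_i=B_i$, give each trial in the group the midpoint of the workspace as its score, and the virtual score $V_t=A_i$.
\item If $A_i<B_i$, run the routine, rescaled to the middle third. Set $V_t=B_i$ if $Y_t=1$, and $V_t=A_i$ otherwise. Attach the rescaled interval $G_i$ to the new cell $(A_i,B_i)$.
\end{itemize}
By induction, the scores of the trials with virtual score $v$ lie between the workspaces of the two cells that are adjacent to $v$.

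The final workspace of the cell containing $\theta$ has length at least $3^{-N}\prod_{i:A_i<\theta<B_i}|G_i|$. In their original labeling the groups are i.i.d. Since $E[\iota(Z)\one\{A<\theta<B\}]\le\beta_0$ for every $\theta$, the bound (\ref{eq:gap}) gives
\[
E\big[\one\{A_i<\theta<B_i\}\log(1/|G_i|)\big]\le\ell\beta_0+\log(\ell+1).
\]
The Glivenko--Cantelli theorem, with the integrable weights $\log(1/|G_i|)$, shows that the averages of these variables converge uniformly in $\theta$. So with probability tending to one, every workspace has length at least
\[
\delta_n:=2^{-n(\beta_0+e_\ell)},\qquad e_\ell:=\frac{\log3+\log(\ell+1)+1}{\ell}.
\]

The rule announces each score rounded down to a multiple of $\delta_n$, plus $t\delta_n/(n+1)$ to break ties. It uses at most $n(1+1/\delta_n)$ values. On the event above, any two trials with different virtual scores are ordered like their virtual scores, and at most $\ell$ trials share a virtual score. The empirical law of the pairs $(V_t,X_t)$ is an average of $N$ i.i.d.\ random measures with mean $\Pi$, so it converges to $\Pi$ in probability. As $S$ is uniform, it follows that $R_t-V_t\to0$ in probability, uniformly over the trials in the groups. Hence $\hat\Pi_n\to\Pi$.

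Finally, take representations whose costs tend to $\beta(\Pi)$, let $\ell\to\infty$, and move along this sequence sufficiently slowly as $n$ grows. This shows that $\Pi$ is attainable at rate $\beta(\Pi)$, and so at every higher rate.

\paragraph{The two special cases.}
Every representation has cost at least $I(X;\one\{S>\theta\})$, for each $\theta$. So $\beta(\Pi)=0$ implies that $S$ and $X$ are independent.

Now let $X$ be binary. For the representation of Lemma~\ref{lem:height}, the pair $(Z,\one\{S>\theta\})$ is a function of $(S,\xi)$. Hence $\beta(\Pi)\le I(S;X)$.

For the reverse inequality, take any reduced representation. By (\ref{eq:outside}) and (\ref{eq:reduced}), the event $\{S'\in[A,B]\}$ almost surely coincides with $\{U<U',\ [A',B']\subseteq[A,B]\}$. Given $Z$, the latter event is independent of $X'$. Therefore
\[
H_1(B)-H_1(A)=\prob(S'\in[A,B],\,X'=1\mid Z)-\prob(X'=1)(B-A)=0
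\]
almost surely. Under the hypothesis of the theorem, $H_1$ is strictly decreasing on $[0,\theta_0]$ and strictly increasing on $[\theta_0,1]$. So either $A=B$ or $A<\theta_0<B$. It follows that $S$ is a function of $(Z,\one\{S>\theta_0\})$, and the cost is at least $I(S;X)$. $\blacksquare$

\section{Appendix: Section~\ref{sec:app} Proofs}

\subsection{Proof of Theorem~\ref{thm:immune}}

\paragraph{Part (i).}
At each trial a rule chooses a gap in the current sorted list $v$, and the next outcome is inserted there. Write $v\oplus_ix$ for the list obtained by inserting $x$ in gap $i$. An ordered sum $M$ is defined on lists of every length, and is zero on the empty list. Inserting $x$ adds only terms that contain exactly one factor $f_l(x)$. Thus
\begin{equation}\label{eq:martingale}
E[M(v\oplus_iX)]=M(v)\quad\text{for every $v$ and $i$,}
\end{equation}
and $M$ has mean zero under every rule.

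For the converse we use induction on $n$, the case $n=0$ being trivial. Let $T$ be immune. The rule that always inserts on the right produces each list $v$ of length $n-1$ with positive probability. By changing its last move at $v$ alone, we see that $T^-(v):=E[T(v\oplus_iX)]$ does not depend on $i$. Under any rule $T$ and $T^-$ have the same mean, so $T^-$ is immune for $n-1$ trials. By induction it equals some $\Lambda$ that is a constant plus a linear combination of ordered sums.

Evaluate the same $\Lambda$ on lists of length $n$. By (\ref{eq:martingale}), $T-\Lambda$ averages to zero in each coordinate when the others are held fixed. Expand it in the product basis formed from the constant function and a basis of the mean-zero functions. No term with a constant factor can appear, so $T-\Lambda$ is a linear combination of ordered sums with $m=n$.

For binary outcomes each $f_l(x)$ is a multiple of $x-\prob(X=1)$. Every ordered sum is then symmetric in $W_1,\dots,W_n$, and depends only on the number of hits.

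\paragraph{Part (ii).}
Fix scores $s_1,\dots,s_{n-1},s,s'$ and outcomes $x_1,\dots,x_{n-1}$. Compare two rules that both begin by issuing $s_1,\dots,s_{n-1}$. The first always issues $s$ at trial $n$. The second issues $s'$ after the history $x_1,\dots,x_{n-1}$, and $s$ after any other history. Since $T$ has the same mean under both,
\[
\sum_x\mu(\{x\})\Big[T\big((s_1,x_1),\dots,(s_{n-1},x_{n-1}),(s,x)\big)-T\big((s_1,x_1),\dots,(s_{n-1},x_{n-1}),(s',x)\big)\Big]=0 .
\]
This holds for every $\mu$ with full support, so each bracket is zero. Thus $T$ does not depend on the last score. By symmetry it does not depend on any score. $\blacksquare$

\subsection{Proof of Proposition~\ref{prop:test}}

Let $g_t:=g(r_t)$ for $t<n$, and $g_n:=0$. Put $c_t:=g_t-\sum_{u<t}g_u/(n-u)$, which is known before $X_t$. Collecting terms gives $T_n=\sum_tc_tf(X_t)$ and $\sum_tc_t=0$. Hence
\[
T_n=\sum_{t=1}^nc_t\big(f(X_t)-E[f(X)]\big)
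\]
is a sum of martingale differences, and has mean zero. The $t$-th difference lies in a predictable interval of length at most $1+a_t$, where $a_t:=\sum_{j=n-t+1}^{n-1}1/j$. We have
\[
\sum_ta_t=n-1,\qquad \sum_ta_t^2=\sum_{i,j<n}\frac1{\max\{i,j\}}\le2(n-1).
\]
So $\sum_t(1+a_t)^2\le5n$, and the tail bound follows from the Azuma--Hoeffding inequality.

For a genuine forecaster, $r_t-S_t\to0$ almost surely by the Glivenko--Cantelli theorem. The mean of $f(X_u)$ over $u>t$ differs from $E[f(X)]$ by at most $(n-t)^{-1/2}$ in expected absolute value. Therefore $T_n/n$ has the same limit in probability as $n^{-1}\sum_tg(S_t)\big(f(X_t)-E[f(X)]\big)$, which is $\operatorname{Cov}(g(S),f(X))$. $\blacksquare$

\end{document}
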